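# A Short Proof of the LinkSelFiE Cost Bound for Quantum Link Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—LinkSelFiE, an algorithm of Liu, Li, Wang and Lui, finds the best of several noisy quantum links by fitting exponential curves to benchmarking data and discarding weak links in phases. The published proof of its cost bound linearizes the regression, passes to an asymptotic Student interval, and amplifies the confidence by taking medians. We show that these steps can all be removed. The triangle inequality and a one-line identity bound the error of the least-squares fit for every data set. A maximal Chernoff bound and one induction then give correctness and the same cost bound, with an explicit constant. The proof is non-asymptotic, covers both Gaussian and bounded measurement outcomes, and accounts for the data-dependent sample sizes of the algorithm.**

***Index Terms*—Quantum Networks, Best Arm Identification, Nonlinear Least Squares**

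## I. Introduction

Two nodes of a quantum network may be joined by many links of unknown quality. Network benchmarking [2] measures the fidelity of a link, but each measurement uses up entanglement. Liu, Li, Wang and Lui [1] treat the search for the best link as a bandit problem and solve it with the elimination algorithm LinkSelFiE. Their main theorem charges each link, up to logarithms, the inverse square of its gap to the best link.

The difficulty is that a link is scored by a nonlinear regression, to which tail bounds for averages do not directly apply. The argument in [1] approximates the distribution of the fitted parameter. We observe that this distribution is never needed. The fitted curve is at least as close to the data as the true curve, so the two curves are close to each other. Two exponentials that nearly agree at two points have nearly the same decay rate. Thus only the sample averages need to be controlled.

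This paper makes two contributions.

- We replace the regression analysis of [1] by a deterministic inequality. It yields a confidence interval that holds for all sample sizes above an explicit threshold simultaneously (Lemma 1).
- We deduce correctness and the cost bound of [1, Theorem 1] from a single invariant (Theorem 1). The estimator, sampling schedule and elimination rule are those of [1].

No lemma of [1] is used. The only outside result in the two proofs is Ville's inequality, stated in Section II.

Sections II and III fix the setting, and Section IV states the algorithm and the results. Section V compares the two analyses, Section VI credits earlier work, and Section VII concludes. Appendices A and B contain the entire proof.

## II. Background

### A. Network Benchmarking

A link with depolarizing parameter $p\in(0,1)$ has average fidelity $(1+p)/2$. A benchmarking experiment sends a qubit on $m$ randomized round trips, called *bounces*, and then measures it. The outcome has mean $Ap^{2m}$, where the unknown amplitude $A>0$ reflects preparation and measurement errors [2].

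The experiment is repeated for each $m$ in a finite set $\mathcal M$ of at least two positive integers. From the average outcomes $b_m$, one estimates $(A,p)$ by minimizing

$$R(A',p')=\sum_{m\in\mathcal M}\bigl(b_m-A'(p')^{2m}\bigr)^2 .$$

### B. Ville's Inequality

We use the maximal form of Markov's inequality [3]: if $(W_T)_{T\ge0}$ is a nonnegative supermartingale with $W_0=1$, then $\Pr[\exists T: W_T\ge w]\le 1/w$ for every $w>0$.

## III. Model

### A. Problem Definition

There are $L\ge2$ links, indexed by $\mathcal L=\{1,\dots,L\}$. Link $i$ has parameters $(A_i,p_i)$. For the analysis only, we label the links so that $1>p_1>p_2\ge\dots\ge p_L>0$. The gaps are $\Delta_i=p_1-p_i$ for $i\ge2$, and $\Delta_1=\Delta_2$. Given $\delta\in(0,1)$, the task is to return link 1 with probability at least $1-\delta$.

### B. Bandit Formulation

A *pull* of a link performs one experiment for each $m\in\mathcal M$. If an algorithm pulls link $i$ a total of $N_i$ times, its cost in bounces is

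$$\mathrm{Cost}=\sum_{i\in\mathcal L}N_i\sum_{m\in\mathcal M}m .$$

We work under three conditions, each of which follows from the corresponding assumption in [1, Appendix A].

*1) Noise.* Different pulls are independent. Each outcome equals its mean $A_ip_i^{2m}$ plus a noise term $Z$ satisfying, for a fixed $\sigma>0$,

$$\mathbb E\,e^{\lambda Z}\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R. \tag{1}$$

This includes the Gaussian noise of [1]. By Hoeffding's lemma [4], it also includes, with $\sigma=1$, any outcomes in $[-1,1]$, such as those of the physical protocol.

*2) Signal.* Let $k<n$ be the two smallest elements of $\mathcal M$. For a fixed $\gamma>0$,

$$A_ip_i^{2n-1}\ge\gamma\qquad\text{for all } i\in\mathcal L. \tag{2}$$

In [1], this condition appears as the boundedness of a covariance entry $Q_{2,2}$. Section V-B verifies that the two are equivalent.

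*3) Fit.* On data from link $i$, the fitting routine returns $(\hat A,\hat p)\in\mathbb R\times[0,1]$ with

$$R(\hat A,\hat p)\le R(A_i,p_i). \tag{3}$$

A least-squares minimizer over any set containing the true pair satisfies (3). Remark 2 covers fits that may return $\hat p>1$.

We regard an infinite sequence of pulls of each link as drawn in advance, and write $\hat p_i(T)$ for the estimate fitted to the averages of the first $T$ pulls of link $i$. Logarithms without a subscript are natural.

## IV. Algorithms

### A. Algorithm Design

LinkSelFiE uses a constant $C$ determined by the benchmarking setup. We allow any

$$C\ge\max\Bigl\{1,\ \frac{64\,\sigma^2|\mathcal M|\log_2(8|\mathcal M|)}{\gamma^2}\Bigr\}. \tag{4}$$

The right side does not involve $L$, $\delta$ or the gaps. The sampling schedule is given by

$$t(s,j)=C\,4^s\log\frac{s(s+1)j}{\delta},$$

which is increasing in both arguments.

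**Algorithm 1: LinkSelFiE [1]**

Start with $\mathcal S_1=\mathcal L$ and $T_0=0$. In phase $s=1,2,\dots$:

1. Set $T_s=\max\{T_{s-1},\lceil t(s,|\mathcal S_s|)\rceil\}$.
2. Pull each $i\in\mathcal S_s$ another $T_s-T_{s-1}$ times and set $\hat p_i^{(s)}=\hat p_i(T_s)$.
3. Set $\hat p_{\max}=\max_{i\in\mathcal S_s}\hat p_i^{(s)}$.
4. Form $\mathcal S_{s+1}$ from $\mathcal S_s$ by deleting each $i$ with $\hat p_{\max}-\hat p_i^{(s)}\ge2\cdot2^{-s}$.
5. If a single link is left, return it together with $\hat p_{\max}$.

The ceiling and the maximum in Line 1 are not written in [1]. They only ensure that the number of new pulls is a nonnegative integer.

### B. Theoretical Analysis

The first result controls the fit. Its proof is in Appendix A.

**Lemma 1** (Uniform Confidence Interval). *Fix a link $i$, a radius $\varepsilon>0$ and $\beta\in(0,1/2]$. With probability at least $1-\beta^2$,*

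$$|\hat p_i(T)-p_i|<\frac\varepsilon2\qquad\text{for all integers }T\ge\frac{C}{\varepsilon^2}\log\frac1\beta .$$

The second result is the main theorem of [1], together with its correctness guarantee and an explicit accuracy for the returned estimate. Its proof is in Appendix B.

**Theorem 1** (Correctness and Cost of Algorithm 1). *With probability at least $1-\delta$, Algorithm 1 stops, returns link 1 with $|\hat p_{\max}-p_1|<\Delta_2/2$, and has*

$$\mathrm{Cost}\le\mathcal O\left(\sum_{i\in\mathcal L}\frac{C}{\Delta_i^2}\log\Bigl(\frac L\delta\log\frac4{\Delta_i}\Bigr)\right)\cdot\sum_{m\in\mathcal M}m. \tag{5}$$

*The constant hidden in $\mathcal O$ is absolute, and $1000$ suffices.*

**Remark 1** (Finding an $\varepsilon$-optimal link). Let $\varepsilon\in(0,1)$. Suppose the algorithm also stops after the first phase with $2^{-s}\le\varepsilon$ and returns a link attaining $\hat p_{\max}$. With probability at least $1-\delta$, that link has $p_i>p_1-\varepsilon$, and (5) holds with $\max\{\Delta_i,\varepsilon\}$ in place of $\Delta_i$. This recovers [1, Remark 1].

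**Remark 2** (Unconstrained fits). If the fit may return any $\hat p\ge0$, Theorem 1 remains true after multiplying the right side of (4) by four.

Appendix C verifies both remarks.

## V. Comparison of the Two Analyses

Nothing in this section is needed for the proof of Theorem 1.

### A. Steps Removed

The confidence interval in [1] is obtained in six steps: a Taylor expansion, the linearized normal equations, a bivariate normal law, plug-in estimates of the covariance and variance, a Student quantile, and a median of repeated runs. Appendix A replaces these by the triangle inequality, the identity (7) and a Chernoff bound.

The new argument also avoids three gaps in the earlier one. First, [1] drops the Taylor remainder, so its interval is only asymptotic. Second, its median step analyzes a different estimator, since Algorithm 1 fits the pooled data. Third, its union bound treats the candidate set as fixed, although that set, and hence $T_s$, depends on samples that are reused. Appendix B defines its good event without reference to the run of the algorithm.

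### B. The Constant

Let $F_m=(p^{2m},\,2mAp^{2m-1})^{\mathsf T}$ and $Q=(\sum_mF_mF_m^{\mathsf T})^{-1}$. The constant of [1] is the product of $\sigma^2$, an estimate of $Q_{2,2}$, and a factor depending on $|\mathcal M|$. It serves for all links because $Q_{2,2}$ is taken to be bounded on the admissible range of $(A,p)$.

Inverting the $2\times2$ matrix gives

$$\frac1{Q_{2,2}}=4\min_{x\in\mathbb R}\sum_{m\in\mathcal M}(m-x)^2\bigl(Ap^{2m-1}\bigr)^2. \tag{6}$$

Put $a=Ap^{2n-1}$. Keeping only $m\in\{k,n\}$ gives a lower bound, and choosing $x=k$ gives an upper bound:

$$2a^2\le\frac1{Q_{2,2}}\le4a^2\sum_{m\in\mathcal M}(m-k)^2 .$$

Thus (2) implies $Q_{2,2}\le1/(2\gamma^2)$. Conversely, a bound $Q_{2,2}\le\bar Q$ for all links implies (2) with $\gamma^{-2}=4\bar Q\sum_m(m-k)^2$. The second entry of (4) therefore also has the form $\sigma^2\bar Q$ times a function of $\mathcal M$. The condition $C\ge1$ only absorbs rounding.

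Our function of $\mathcal M$ is not optimized, and it grows faster than the one in [1]. Some enlargement of the asymptotic constant is unavoidable: even for $|\mathcal M|=3$, no fixed $K$ makes Algorithm 1 correct with $C=K\sigma^2\bar Q$.

To see this, let $\mathcal M=\{1,2,N\}$ with $N\ge4$, and take two links with $A_i=1/2$ and $p_i=1-i/N$. Use independent Bernoulli outcomes and $\sigma=1$, and fit by least squares over $[0,1]^2$. All means lie in $[c,1/2]$ with $c=2^{-9}$. By (6) we may take $\bar Q=\mathcal O(N^{-2})$. Fix $\delta<c^6$ and choose $N$ so large that $T_1=\dots=T_4=1$.

With probability at least $c^6$, link 1 shows $(1,0,0)$ and link 2 shows $(1,1,1)$. Then $\hat p_2=1$. For link 1,

$$\frac{\hat p_1^4}{1+\hat p_1^4}=\min_B\bigl[(1-B)^2+B^2\hat p_1^4\bigr]\le R(\hat A,\hat p_1)\le R(1,2^{-1/2})<\frac13 ,$$

so $\hat p_1<2^{-1/4}<7/8$. The best link is therefore deleted by phase 4 with probability greater than $\delta$.

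## VI. Related Work

The problem, the algorithm and the bound (5) are due to Liu *et al.* [1], who build on the benchmarking protocol of Helsen and Wehner [2]. We know of no other proof of their theorem. Wang *et al.* [5] study the extension to paths and take their confidence interval, in adapted form, from [1]. Linearized intervals for randomized benchmarking appear earlier in Epstein *et al.* [6].

Cancelling the amplitude of an exponential between sample points goes back to Prony's method. Kimmel *et al.* [7] and Harper *et al.* [8] use ratios of sample points to obtain rigorous benchmarking guarantees, and [8] combines a two-length ratio with a Chernoff bound. Closest to our identity is a lemma of Chen, Ding and Huang [9, Lemma 19], which shows that two decay curves that are uniformly close at all large lengths have close rates. Here the cancellation is applied to the fitted curve, so it covers the least-squares estimator over all of $\mathcal M$ and needs no smallness condition on the noise.

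The other ingredients are also classical. Comparing a fit with the true parameter is the usual first step in least-squares theory [10]. Time-uniform Chernoff bounds obtained from Ville's inequality are treated by Howard *et al.* [11]. The elimination argument follows the pattern of Even-Dar, Mannor and Mansour [12] and of [1]. Relating the number of surviving arms to their true ranks is familiar from Successive Rejects [13]. We use that relation to assign each link a failure probability in advance.

## VII. Conclusion

The guarantee for LinkSelFiE does not require a distribution theory for nonlinear regression. The fitting error is at most a constant times the largest error of a sample average, and one invariant of the elimination rule then gives both correctness and cost. We have not determined the best possible dependence of $C$ on $\mathcal M$.

## Appendix

### A. Proof of Lemma 1

*Proof.* Drop the index $i$. After $T$ pulls, let $\xi_m(T)=b_m-Ap^{2m}$ be the error of the data, and let $u_m=\hat A\hat p^{2m}-Ap^{2m}$ be the error of the fitted curve. Condition (3) says that $\|u-\xi\|_2\le\|\xi\|_2$. Hence $\|u\|_2\le2\|\xi\|_2$.

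Put $d=2(n-k)$. The fitted amplitude cancels in the identity

$$u_n-\hat p^{\,d}u_k=Ap^{2k}\bigl(\hat p^{\,d}-p^d\bigr). \tag{7}$$

Since $0\le\hat p\le1$, the left side has absolute value at most $\sqrt2\,\|u\|_2$. Factoring $\hat p^{\,d}-p^d$ gives $|\hat p^{\,d}-p^d|\ge p^{d-1}|\hat p-p|$, so by (2) the right side has absolute value at least $\gamma|\hat p-p|$. Thus, for every data set,

$$|\hat p(T)-p|\le\frac{\sqrt{8|\mathcal M|}}{\gamma}\,\max_{m\in\mathcal M}|\xi_m(T)|. \tag{8}$$

Set $\eta=\gamma\varepsilon/\sqrt{32|\mathcal M|}$ and $\tau=C\varepsilon^{-2}\log(1/\beta)$. By (8), the conclusion can fail only if $\pm\xi_m(T)\ge\eta$ for some sign, some $m$ and some $T\ge\tau$.

Fix the sign and $m$. Since $T\xi_m(T)$ is a sum of $T$ independent noise terms, (1) shows that

$$W_T=\exp\Bigl(\pm\frac{\eta}{\sigma^2}\,T\xi_m(T)-\frac{T\eta^2}{2\sigma^2}\Bigr),\qquad W_0=1,$$

is a nonnegative supermartingale. If $\pm\xi_m(T)\ge\eta$ for some $T\ge\tau$, then $W_T\ge e^{\tau\eta^2/(2\sigma^2)}$. Ville's inequality and a union bound therefore limit the failure probability to

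$$2|\mathcal M|\,e^{-\tau\eta^2/(2\sigma^2)}\le2|\mathcal M|\,\beta^{\,2+\log_2(2|\mathcal M|)}\le\beta^2,$$

where the first inequality uses (4) and the second uses $\beta\le1/2$. ∎

### B. Proof of Theorem 1

*Proof.* Apply Lemma 1 for each link $i$ and each integer $r\ge1$, with $\varepsilon=2^{-r}$ and $\beta=\delta/(r(r+1)i)$. The failure probabilities sum to at most

$$\delta^2\sum_{r\ge1}\frac1{r^2(r+1)^2}\sum_{i\ge1}\frac1{i^2}\le\delta^2\cdot\frac12\cdot2\le\delta .$$

So with probability at least $1-\delta$,

$$|\hat p_i(T)-p_i|<\tfrac12\,2^{-r}\qquad\text{for all } i,\ r \text{ and } T\ge t(r,i). \tag{9}$$

Assume (9). The rest of the proof is deterministic.

*The invariant.* Write $g_i=p_1-p_i$, so that $0=g_1<g_2\le\dots\le g_L<1$. We show by induction that, throughout the run,

$$\mathcal S_s\ \text{contains every link } i \text{ with } g_i\le2^{1-s}. \tag{10}$$

This is clear for $s=1$. Suppose it holds up to index $s$ and that phase $s$ is executed. Put $h=2^{-s}$.

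For $i\in\mathcal S_s$, let $r$ be the largest index in $\{1,\dots,s\}$ with $g_i\le2^{1-r}$. By (10), all of the links $1,\dots,i$ lie in $\mathcal S_r$. Hence $|\mathcal S_r|\ge i$, and $T_s\ge T_r\ge t(r,i)$. Either $r=s$ or $g_i>2^{-r}$, so (9) gives

$$|\hat p_i^{(s)}-p_i|<\tfrac12\max\{h,g_i\}. \tag{11}$$

Every estimate is therefore below $p_1+h/2$, and the estimate of link $1\in\mathcal S_s$ is above $p_1-h/2$. Thus

$$|\hat p_{\max}-p_1|<h/2. \tag{12}$$

For $i\in\mathcal S_s$, (11) and (12) have two consequences.

- **(a)** If $g_i\le h$, then $\hat p_{\max}-\hat p_i^{(s)}<g_i+h\le2h$, so link $i$ is kept. This proves (10) for $s+1$.
- **(b)** If $g_i\ge5h$, then $\hat p_{\max}-\hat p_i^{(s)}>(g_i-h)/2\ge2h$, so link $i$ is deleted.

*Correctness.* Let $s_i=\lceil\log_2(5/\Delta_i)\rceil$. By (a), link 1 is never deleted. By (b), each link $i\ge2$ is deleted no later than phase $s_i\le s_2$. The algorithm therefore stops by phase $s_2=s_1$ and returns link 1. If $s$ is the last phase, then $2\notin\mathcal S_{s+1}$, so $\Delta_2>2^{-s}$ by (10). Now (12) gives $|\hat p_{\max}-p_1|<\Delta_2/2$.

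*Cost.* No link $i$ is pulled after phase $s_i$, so $N_i\le\lceil t(s_i,L)\rceil\le2\,t(s_i,L)$. Put $y_i=(L/\delta)\log(4/\Delta_i)>2$. We have $4^{s_i}\le100/\Delta_i^2$ and $s_i+1\le\log_2(20/\Delta_i)\le4\log(4/\Delta_i)$. Since $L/\delta>2$, it follows that $s_i(s_i+1)L/\delta\le8y_i^2\le y_i^5$. Hence

$$N_i\le\frac{1000\,C}{\Delta_i^2}\log y_i .$$

Substituting into the definition of the cost gives (5). ∎

### C. Verification of the Remarks

*Remark 1.* Assume (9). If the run ends with a single link, that link is link 1. Otherwise the last phase has $h\le\varepsilon$. By (11) and (12), any candidate with $g_i\ge h$ satisfies $\hat p_i^{(s)}<p_1-h/2<\hat p_{\max}$, so the returned link has $g_i<\varepsilon$. No link $i$ is pulled after phase $\lceil\log_2(5/\max\{\Delta_i,\varepsilon\})\rceil$, and the cost calculation applies as before.

*Remark 2.* Suppose $\hat p>1$. The left side of (7) is at most $\sqrt2\,\hat p^{\,d}\|u\|_2$, and the right side is at least $\gamma\,\hat p^{\,d-1}(\hat p-p)$. Thus (8) holds with $(\hat p-p)/\hat p$ on its left side. With the fourfold constant, the proof of Lemma 1 at radius $\varepsilon/2$ makes this ratio smaller than $\varepsilon/4$. For $\varepsilon\le1$, this forces $\hat p<2$ and hence $\hat p-p<\varepsilon/2$. Lemma 1 therefore holds for all $\varepsilon\le1$, which includes every radius used in Appendix B.
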